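# A Short Proof That the Analysis of Geometric Local Search Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract** The approximation guarantee of local search for many geometric problems comes from a theorem on bipartite graphs that have small separators and satisfy Hall's condition for sets of size at most $\lambda$. Jartoux and Mustafa proved that this theorem is asymptotically tight for separators of size $O(n^{1-1/d})$, where $d$ is any positive integer. We give a short, self-contained proof of their result. The graphs are products of paths, and local expansion follows from one induction on the dimension. The proof needs no charging scheme, isoperimetric inequality or geometric separator theorem.

**Keywords** local search · expansion · Hall's condition · graph products · Gabriel graphs

## 1 Introduction

Local search yields polynomial-time approximation schemes for a number of NP-hard problems on points and disks in the plane [1, 5, 7, 13]. Here are four examples, for a finite point set $\mathscr P$ and a finite family of disks $\mathscr D$.

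**Hitting set:** choose as few points of $\mathscr P$ as possible so that every disk contains a chosen point.

**Set cover:** choose as few disks as possible so that every point of $\mathscr P$ lies in a chosen disk.

**Independent set:** choose as many pairwise disjoint disks as possible.

**Unit-capacity point-packing:** choose as many points of $\mathscr P$ as possible so that no disk contains two of them.

### 1.1 Local search and local expansion

A feasible solution is **$\lambda$-locally optimal** if no better feasible solution can be obtained by discarding at most $\lambda$ of its elements and adding others. Such a solution is usually compared with an optimal one through a bipartite graph between the two, using the following notions.

Write $N(X)$ for the set of neighbors of a vertex set $X$. A bipartite graph with sides $(B,R)$ is **$\lambda$-expanding** if $|N(X)|\ge |X|$ for every $X\subseteq B$ with $|X|\le\lambda$. A **separator** of an $h$-vertex graph is a set of vertices after whose deletion no component has more than $2h/3$ vertices.

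**Theorem A** ([1, 5, 13], see [10])**.** *Fix $s\in(0,1)$ and $c>0$, and let $\lambda$ be large enough in terms of $s$ and $c$. Suppose that a bipartite graph on $(B,R)$ is $\lambda$-expanding and that, for all $h$, each of its $h$-vertex subgraphs has a separator of size at most $ch^{1-s}$. Then $|B|\le(1+O_{s,c}(\lambda^{-s}))|R|$.*

For planar graphs one can take $s=1/2$, which gives the approximation factor $1+O(\lambda^{-1/2})$. Theorem A is quoted only as context and is not used below.

### 1.2 Earlier work on tightness

Jartoux and Mustafa [10] showed that the term $\lambda^{-s}$ has the right order when $s=1/d$ for an integer $d$. Theirs is the only earlier proof that we know of. For the small radius $\lambda=4$, a tight planar bound is due to Antunes, Mathieu and Mustafa [2].

The construction in [10] starts from the incidence graph between the cells and the vertices of a $d$-dimensional grid. It divides the grid into blocks and splits one cell-vertex in two in each block. To prove expansion, the extra vertices are charged to boundary vertices. A structural lemma shows that every block in which this charging fails is at least half full, and the Loomis–Whitney inequality [11] supplies enough boundary to pay for those blocks. The separators come from the theorem of Miller, Teng, Thurston and Vavasis on intersection graphs of balls [12].

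## 2 Results

### 2.1 The lower bound

A graph is a **Gabriel graph** [8] if its vertices can be placed at distinct points of the plane so that $p$ and $q$ are adjacent exactly when the closed disk with diameter $pq$ contains no third vertex. Such graphs are planar.

We prove Theorem 1 of [10]. The constants called $c_d$ and $\lambda_d$ there can be taken to be $1/2$ and $1$ in every dimension.

**Theorem 1.** *For all positive integers $d$ and $\lambda$ there are bipartite graphs $(B_n,R_n;E_n)$, $n\ge1$, with the following properties.*

1. *Each graph is $\lambda$-expanding.*
2. *Each subgraph with $h$ vertices has a separator of size at most $2d\,h^{1-1/d}$.*
3. *As $n\to\infty$ with $d$ and $\lambda$ fixed, $|R_n|=n+o(n)$ and*
$$|B_n|\ge\left(1+\tfrac12\lambda^{-1/d}\right)|R_n|-o(|R_n|).$$
4. *If $d=2$, each graph is a Gabriel graph.*

### 2.2 The method

We keep the cell–vertex incidence graph of [10], but we split no vertices. The surplus of $B$ comes instead from restricting the grid to a slab. A path with $L+1$ vertices in $B$ and $L$ vertices in $R$ is $L$-expanding and has ratio $1+1/L$. Taking the product with a long path multiplies the range of expansion by $L$ and barely changes the ratio. After $d-1$ products the graph is $L^d$-expanding.

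The tools are familiar. The product is the tensor product of bipartite graphs, which has been used with other Hall-type conditions in [4, 6]. In particular, part (a) of Lemma 1 below is an easy case of the multiplicativity in [4, Lemma 3.3]. Singling out a largest slice is in the spirit of the inductive proof of the Loomis–Whitney inequality. The separators are found by the shifting technique of Baker [3] and of Hochbaum and Maass [9]. Everything we need is proved in Section 3.

## 3 Proof of Theorem 1

**The graph.** Fix positive integers $L$ and $m$, and consider the box
$$Q_d=\{1,\dots,2L+1\}\times\{0,\dots,2m\}^{d-1}.$$
A point of $Q_d$ is **blue** if all its coordinates are odd, and **red** if all its coordinates are even. The graph $G_d$ has the blue points $B$ and the red points $R$ as vertices. Two vertices are adjacent when they differ by $\pm1$ in every coordinate (Figure 1). Thus
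$$|B|=(L+1)\,m^{d-1},\qquad |R|=L\,(m+1)^{d-1}.\tag{1}$$

```
  b   b   b   b
 / \ / \ / \ / \
r   r   r   r   r
 \ / \ / \ / \ /
  b   b   b   b
 / \ / \ / \ / \
r   r   r   r   r
 \ / \ / \ / \ /
  b   b   b   b
```

Fig. 1: The graph $G_2$ for $L=2$ and $m=4$, with the first coordinate drawn vertically.

**Expansion.** The induction carries, along with the bound we want, a weaker bound that holds for sets of any size.

**Lemma 1.** *Every set $X$ of blue vertices of $G_d$ satisfies*

(a) $|N(X)|\ge\frac{L}{L+1}|X|$, *and*

(b) $|N(X)|\ge|X|$ *if* $|X|\le L^d$.

*Proof.* The graph $G_1$ is a path with $L+1$ blue and $L$ red vertices. If $X$ omits a blue vertex $v$, then moving each element of $X$ one step towards $v$ injects $X$ into $N(X)$. Otherwise $|X|=L+1$ and $|N(X)|=L$. This proves both claims for $d=1$.

Let $d\ge2$. For odd $j\in\{1,\dots,2m-1\}$, the slice $X_j=\{x:(x,j)\in X\}$ is a set of blue vertices of $G_{d-1}$. Let $Y_j$ be its set of neighbors in $G_{d-1}$, and let $X_k$ be a largest slice. Then $N(X)$ contains the sets
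$$Y_j\times\{j-1\}\quad(j\le k)\qquad\text{and}\qquad Y_j\times\{j+1\}\quad(j\ge k).$$
These sets have distinct last coordinates, and the index $k$ occurs twice. Hence
$$|N(X)|\ \ge\ |Y_k|+\sum_j|Y_j|\ \ge\ \frac{L}{L+1}\bigl(|X_k|+|X|\bigr),\tag{2}$$
where the second inequality is (a) for $G_{d-1}$. This proves (a).

Now suppose that $|X|\le L^d$. If $|X_k|\ge|X|/L$, the right-hand side of (2) is at least $|X|$. Otherwise every slice has size less than $|X|/L\le L^{d-1}$. Then (b) for $G_{d-1}$ gives $|Y_j|\ge|X_j|$ for all $j$, so the middle expression in (2) is at least $|X|$. This proves (b). □

**Separators.** The next lemma applies to every subgraph of $G_d$.

**Lemma 2.** *Let $H$ be a graph on $h\ge1$ points of $\mathbb Z^d$ in which adjacent points differ by at most $1$ in each coordinate. Then $H$ has a separator of size at most $2d\,h^{1-1/d}$.*

*Proof.* Put $t=\lfloor(h/2)^{1/d}\rfloor+1$. For each $i\in\{1,\dots,d\}$, choose a residue class modulo $t$ that contains the $i$-th coordinate of at most $h/t$ vertices, and delete those vertices. In total at most $dh/t\le 2d\,h^{1-1/d}$ vertices are deleted. On a remaining component, each coordinate ranges over an interval of integers that avoids a residue class modulo $t$. The component therefore has at most $(t-1)^d\le h/2$ vertices. □

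**The Gabriel property.** The vertices of $G_2$ are the points of $Q_2$ whose two coordinates have the same parity. We keep them in these positions.

**Lemma 3.** *Distinct vertices $p,q$ of $G_2$ are adjacent if and only if the closed disk with diameter $pq$ contains no third vertex.*

*Proof.* If $p$ and $q$ are adjacent, then $pq$ is a diagonal of a unit grid square. The only integer points in the disk are the four corners of this square. The other two corners have coordinates of different parity, so they are not vertices.

Suppose that $p$ and $q$ are not adjacent, and put $v=q-p$. The number $|v_1|+|v_2|$ is positive and even, so it is at least $2$. Choose $u\in\{-1,1\}^2$ such that $z=p+u$ lies in $Q_2$ and $u_i$ has the sign of $v_i$ whenever $v_i\ne0$. This is possible because a step towards $q_i$ stays in the range of the $i$-th coordinate, and because each range has more than one element. The point $z$ is a neighbor of $p$, so it is a vertex other than $p$ and $q$. It lies in the disk, since
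$$(z-p)\cdot(z-q)=u\cdot(u-v)=2-|v_1|-|v_2|\le0.\qquad\square$$

**Choice of parameters.** Take $L=\lceil\lambda^{1/d}\rceil$, so that $L^d\ge\lambda$ and $1/L\ge\frac12\lambda^{-1/d}$.

For $d\ge2$, let the $n$-th graph be $G_d$ with $m=\lceil(n/L)^{1/(d-1)}\rceil$. Lemmas 1, 2 and 3 give properties 1, 2 and 4. By (1), as $n\to\infty$ we have $|R_n|=n+o(n)$ and
$$\frac{|B_n|}{|R_n|}=\Bigl(1+\frac1L\Bigr)\Bigl(\frac{m}{m+1}\Bigr)^{d-1}=1+\frac1L-o(1),$$
which gives property 3.

For $d=1$, let the $n$-th graph consist of $\lceil n/L\rceil$ disjoint translates of the path $G_1$ in $\mathbb Z$. Lemma 1, applied to each translate, gives property 1, and Lemma 2 gives property 2. Finally $n\le|R_n|<n+L$ and $|B_n|=(1+1/L)|R_n|$, which gives property 3. Theorem 1 follows. □

## 4 Consequences for local search

Jartoux and Mustafa [10, Section 4] turn their planar graphs into bad instances for local search. We apply their reductions to $G_2$. Since all its edges have the same length, the resulting disks are congruent.

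**Corollary 1.** *Let $\lambda$ be a positive integer. Each of the four problems of Section 1 has arbitrarily large instances, with congruent closed disks, that admit two feasible solutions whose sizes differ by a factor of at least $1+\frac13\lambda^{-1/2}$ and of which the worse is $\lambda$-locally optimal.*

*Proof.* Take the graph $G_2$ constructed for Theorem 1 with $\lambda+1$ in place of $\lambda$. Since $2\sqrt{\lambda+1}<3\sqrt\lambda$, we have $|B|\ge(1+\frac13\lambda^{-1/2})|R|$ for large $n$. Both $B$ and $R$ are vertex covers, and both are independent sets.

Discarding a set $X$ of at most $\lambda$ vertices from the cover $B$ forces us to add all of $N(X)$, and $|N(X)|\ge|X|$. So $B$ is a $\lambda$-locally optimal vertex cover. Improving the independent set $R$ by discarding a set $Y$ of at most $\lambda$ vertices would require $|Y|+1$ blue vertices whose neighbors all lie in $Y$. This contradicts $(\lambda+1)$-expansion, so $R$ is a $\lambda$-locally optimal independent set.

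First let $\mathscr P$ be the vertex set, and let $\mathscr D$ consist of the disks that have an edge as diameter. By Lemma 3, the hitting sets are the vertex covers of $G_2$, and the unit-capacity point-packings are its independent sets.

Next let $\mathscr D$ consist of the disks of radius $3/4$ centered at the vertices, and let $\mathscr P$ consist of the midpoints of the edges. Adjacent vertices are at distance $\sqrt2$, and other pairs are at distance at least $2$. A midpoint is at distance $\sqrt2/2$ from the ends of its edge, and at least $\sqrt{10}/2$ from every other vertex. So the independent sets of disks correspond to the independent sets of $G_2$, and the set covers correspond to its vertex covers. □

## 5 Perspectives

Like the result of [10], Theorem 1 concerns the exponents $s=1/d$ and determines the error term of Theorem A only up to a constant factor. In the plane, the limiting ratio of our graphs is $1+1/\lceil\sqrt\lambda\rceil$. A finer analysis of the same graphs cannot improve the leading constant: when $m>L$, a square block of $(L+1)^2$ blue vertices has only $L(L+2)$ neighbors.

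**Question.** Is there a constant $c>1$ such that, for arbitrarily large $\lambda$, some $\lambda$-expanding planar bipartite graph has $|B|>(1+c\lambda^{-1/2})|R|$?
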